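# How much total positivity can basis pursuit tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse recovery by basis pursuit (BP) is studied for $m\times n$ matrices that are sign consistent of some order $k<m$, i.e., whose $k\times k$ minors share a sign and do not all vanish. For all $1\le k<m<n$, the best such matrix is shown to fail first at sparsity
$$\frac{n}{n-k}\left(1+\frac{m-k}{\log\big(e(n-k)/(m-k)\big)}\right),$$
up to absolute constants. This order is attained by strictly $k$-totally positive matrices. The upper bound needs only $k$ independent sign-consistent rows, and the other rows may be arbitrary. Hence, for $n\ge2k$, these $k$ measurements improve on the best matrix with $m-k$ rows by at most a constant factor. The proof rests on a structure theorem: the kernel of a full-rank $k\times n$ matrix with nonnegative maximal minors contains a copy of $\ell_1$ of proportional dimension that is spanned by almost sparse vectors. For random supports and signs, with $k/n$ fixed and not of the form $1-1/j$, the best threshold is determined up to a logarithmic factor, and up to constants if $k/n$ is small. An application to fuel-optimal control is given.

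## 1 Introduction

Sparse solutions of underdetermined linear equations are sought in compressed sensing [2] and in optimal control [3]. For $V\in\mathbb R^{m\times n}$, $m<n$, the standard method is basis pursuit:
$$\text{minimize }\|u\|_1\quad\text{subject to}\quad Vu=y.\tag{BP}$$
We say that $V$ *recovers* $u$ if $u$ is the unique solution for $y=Vu$. Let $\kappa(V)$ be the least $s$ for which some $s$-sparse vector is not recovered. Put
$$\Phi(r,d):=1+\frac{r}{\log(ed/r)}\quad(1\le r\le d),\qquad \Phi(0,d):=1.$$
If $V$ can be chosen freely, the largest value of $\kappa(V)$ is of order $\Phi(m,n)$ [4, 5].

In control, $V$ is dictated by the plant. Steering $x(t+1)=Ax(t)+bu(t)$ to the origin in $N$ steps leads to
$$V=\mathcal C^N(A,b):=\begin{bmatrix}b&Ab&\cdots&A^{N-1}b\end{bmatrix}.$$
Marmary and Grussler [1] gave a test that identifies columns which (BP) never uses. They made it tractable for controllability matrices, and certain other matrices, that are sign consistent of order equal to their rank. This hypothesis is fragile. For a controllable pair over an infinite horizon, it forces every pole to be real and nonnegative [1, Lemma 4], so one oscillatory mode destroys it. As remedies for the failure, [1] suggests moving poles or changing basis functions.

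This leaves open how much of the structure must be given up before (BP) works. We answer the question for every order $k<m$ of sign consistency (Theorem 1). For $n\ge2k$, the best value of $\kappa$ is of order $\Phi(m-k,n)$. In that range:

- Failure at bounded sparsity persists as long as $m-k=O(\log n)$, and in general no further.
- If $k$ is at most a fixed fraction, less than one, of $m$, then a strictly $k$-totally positive matrix can be as good as any matrix, up to a constant factor.

The upper bound extends to all $\ell_1$-stable decoders. For random supports, in contrast, the sign-consistent rows do help, and Theorem 3 quantifies by how much.

The closest earlier results concern the extreme orders or particular matrices. For $k=1$, nonnegative matrices of optimal order come from expanders [6], while [1] concerns order equal to the rank. For low-pass Fourier measurements, clustered sparse signals are known to be nearly invisible [7], and two close spikes of opposite sign are not recovered [8]. Small sets that carry half of the $L^1$-norm of a function from a given subspace are studied in [9, 10]. To our knowledge, no bound of the present kind was known for general sign-consistent rows combined with arbitrary further rows.

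The difficulty is that a single added row can remove any given bad kernel vector. We therefore need many well-separated kernel vectors, each with *almost all* of its mass on few coordinates. For Fourier matrices one can translate a rapidly decaying function. A general sign-consistent matrix has no translation invariance, and the required vectors need not be concentrated on intervals. Theorem 2 produces them by a random coupling and Euler's formula for planar graphs.

Section 2 collects notation and known facts, and Section 3 states the main results. Section 4 applies them to control, and Section 5 concludes. The proofs are in the appendix.

## 2 Preliminaries

### 2.1 Notations

We write $(a:a')=\{a,\dots,a'\}$. The vector $z_S$ agrees with $z$ on $S$ and vanishes elsewhere, and $\|z_S\|_1$ is the *mass* of $z$ on $S$. The $\ell_1$-distance from $z$ to the $s$-sparse vectors is $\sigma_s(z)$. Logarithms are natural. The positive constants $c,C$ may change from line to line and are absolute unless a subscript shows a dependence.

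### 2.2 Recovery Conditions

**Proposition 1** ([2, Theorem 4.30] and linear programming duality). *Let $u$ have support $S$ and sign vector $\xi$. Then $V$ recovers $u$ if and only if*
$$F_\xi(z):=\|z_{S^c}\|_1-\xi^{\mathsf T}z>0\quad\text{for all }z\in\ker V\setminus\{0\}.$$
*If $u$ is any solution of (BP), the row space of $V$ contains a* certificate *$g$, i.e., a vector with $\|g\|_\infty\le1$ and $g_S=\xi$.*

Thus, recovery depends only on $\xi$ and $\ker V$. It holds if $\|z_S\|_1<\frac12\|z\|_1$ on $\ker V\setminus\{0\}$. It persists when entries of $\xi$ are set to zero or columns outside $S$ are deleted. By compactness of the unit sphere, it also persists under small perturbations of $V$.

**Proposition 2** (Garnaev–Gluskin [11], with Cauchy–Schwarz). *There is an absolute constant $C_0$ such that, for $1\le r<d$, some subspace of $\mathbb R^d$ of codimension $r$ satisfies*
$$\|y_S\|_1\le\big(C_0|S|\log(ed/r)/r\big)^{1/2}\,\|y\|_1$$
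*for all its elements $y$ and all sets $S$.*

We also use the *volume bound*: in the unit ball of a normed space of dimension at most $r$, an $\varepsilon$-separated set has at most $(1+2/\varepsilon)^r$ points.

### 2.3 Sign Consistency and Total Positivity

As in [1], a matrix is in $\mathrm{SC}_k$ if its $k\times k$ minors are all nonnegative or all nonpositive. It is in $\mathrm{SSC}_k$ if, moreover, none of them vanishes. It is in $\mathrm{STP}_k$ if all minors of order at most $k$ are positive. A $k$-dimensional subspace is *sign consistent* if it is the row space of a $k$-row matrix in $\mathrm{SC}_k$.

**Proposition 3.**

1. *If $X\in\mathrm{SSC}_k$ has $k$ rows, every nonzero vector in $\ker X$ has at least $k$ sign changes, zeros being ignored* (Gantmacher–Krein, see [12, Lemma 1.11 and Corollary 1.12]).
2. *A subspace $Y^\perp$ is sign consistent if and only if $\mathrm{alt}(Y):=\{((-1)^jy_j)_j:y\in Y\}$ is* [12, Lemma 1.11].
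3. *If $[D\ \ X]\in\mathrm{SSC}_k$ with $D\in\mathbb R^{k\times k}$, then all minors of $TX$ are positive for some invertible $T$* [13, Proposition 2.1].
4. *All minors of $(\theta^{(i-j)^2})_{i,j}$ are positive for $0<\theta<1$. All minors of a nonnegative bidiagonal matrix are nonnegative* [14].

**Definition 1.** For $1\le k\le m<n$, let $\mathcal S(m,n,k)$ consist of all $V\in\mathbb R^{m\times n}$ whose row space contains a $k$-dimensional sign-consistent subspace. Throughout,
$$r:=m-k,\qquad d:=n-k.$$

For such $V$, we have $\ker V=\ker X\cap\ker B$, where $X\in\mathbb R^{k\times n}$ is in $\mathrm{SC}_k$ and has rank $k$, and $B\in\mathbb R^{r\times n}$. Every $V\in\mathrm{SC}_k$ of rank at least $k$ belongs to $\mathcal S(m,n,k)$: take $k$ independent rows for $X$.

**Definition 2.** A matrix $X\in\mathbb R^{k\times n}$ is *regular* if $X\in\mathrm{SSC}_k$ and its row space contains a vector $f$ with $\|f\|_\infty\le1$ and $f_{i_l}=(-1)^l$ for some indices $i_1<\dots<i_{k-1}$.

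**Lemma 1.**

1. *Every $X\in\mathbb R^{k\times n}$ of rank $k$ in $\mathrm{SC}_k$ is a limit of regular matrices.*
2. *For every $V\in\mathcal S(m,n,k)$, some $m\times n$ matrix in $\mathrm{STP}_k$ recovers all vectors that $V$ recovers.*

## 3 Main results

We first state the worst-case bound, then the structure theorem behind it, and finally the bounds for random supports.

### 3.1 Failure at Every Order of Sign Consistency

**Theorem 1.** *Let $1\le k\le m<n$ and $\Psi:=\frac nd\,\Phi(r,d)$.*

1. *Let $V\in\mathcal S(m,n,k)$ and $0<\gamma\le\frac12$. There are $z\in\ker V$ and $s\le C_\gamma\Psi$ with $\sigma_s(z)<\gamma\|z\|_1$. In particular, $\kappa(V)\le C\Psi$.*
2. *If $k<m$, some $m\times n$ matrix $V\in\mathrm{STP}_k$ has $\kappa(V)\ge c\Psi$.*

If $n\ge2k$, then $n/d\le2$ and
$$\Phi(r,n)\le\Psi\le4\,\Phi(r,n).\tag{1}$$
This gives the consequences listed in the introduction.

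**Remark 1.** The failure is not caused by ties. Take $\gamma=\frac12$, and let $S$ index the $s$ largest entries of $z$ in modulus. Then $-z_{S^c}$ has the same measurements as $z_S$ and a strictly smaller norm. If $X\in\mathrm{SSC}_k$ and $2s\le k$, then any $2s$ columns of $V$ are independent, so $z_S$ is also the unique sparsest solution.

**Corollary 1.** *Let $V\in\mathcal S(m,n,k)$. If some map $\mathcal D$ satisfies $\|u-\mathcal D(Vu)\|_1\le\Gamma\sigma_s(u)$ for all $u$, then $s\le C_\Gamma\Psi$.*

Indeed, $\mathcal D(0)=0$, so $\|z\|_1\le\Gamma\sigma_s(z)$ on $\ker V$, and Theorem 1 applies.

### 3.2 Almost Sparse Kernel Vectors

Fix a regular $X$ and a vector $f$ as in Definition 2. Call the elements of $\mathcal N=\{i_1,\dots,i_{k-1}\}$ *nodes* and the other $d+1$ indices *free*. A *window* is an interval $I=(a:a')$ with free endpoints $a<a'$.

There is a kernel vector $z^I$ supported on the $k+1$ indices $\mathcal N\cup\{a,a'\}$, and by Proposition 3 it alternates strictly there. Normalize it so that $\|z^I\|_1=1$ and its $l$-th nonzero entry has sign $(-1)^l$. Then
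$$\operatorname{sign}z^I_i=f_i\quad(i\in\mathcal N\setminus I),\qquad\operatorname{sign}z^I_i=-f_i\quad(i\in\mathcal N\cap I).\tag{2}$$
Define the *tail* $\mu^I$ by $\mu^I_i=|z^I_i|$ for $i\notin I$, and $\mu^I_i=0$ on $I$. Since $f^{\mathsf T}z^I=0$,
$$\|\mu^I\|_1=-\sum_{j\in I}f_jz^I_j,\qquad\text{and hence}\qquad\|\mu^I\|_1\le\tfrac12\le\|z^I_I\|_1.\tag{3}$$
This is a discrete form of the classical argument with canonical points in $L^1$-approximation (cf. [9, 15]).

Half of the mass is not enough for Theorem 1, so we cancel tails against each other. Let $I,J$ be disjoint windows and $w=\alpha z^I-\beta z^J$ with $\alpha,\beta>0$. By (2), there is no cancellation inside the windows:
$$|w_j|\ge\alpha|z^I_j|\ \text{ on }I,\qquad|w_j|\ge\beta|z^J_j|\ \text{ on }J,\qquad|w_j|=|\alpha\mu^I_j-\beta\mu^J_j|\ \text{ elsewhere}.\tag{4}$$

Place $1,\dots,n$ in order on a circle. The tails then obey an inequality analogous to the one for response matrices of planar electrical networks [16].

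**Lemma 2.** *Let $I,J$ be disjoint windows, and let $i\ne j$ be nodes outside $I\cup J$. If a chord from $I$ to $i$ crosses a chord from $J$ to $j$, then $\mu^I_i\mu^J_j\le\mu^I_j\mu^J_i$.*

The next lemma is the main step. It says that, apart from a few large entries, the tails of most neighboring windows nearly cancel.

**Lemma 3.** *Let $I_1,J_1,\dots,I_M,J_M$ be disjoint windows, listed from left to right, and let $p>0$. There are $\alpha_t,\beta_t>0$ with $\alpha_t+\beta_t=1$, and sets $H_t$ with $|H_t|<1/p$, such that the mass $\eta_t$ of*
$$w^t:=\alpha_tz^{I_t}-\beta_tz^{J_t}$$
*outside $I_t\cup J_t\cup H_t$ satisfies $\sum_t\eta_t^2\le20\,pk$.*

These lemmas give the structure theorem, which needs no regularity.

**Theorem 2.** *Let $X\in\mathbb R^{k\times n}$, $k<n$, be in $\mathrm{SC}_k$ and have rank $k$. Let $0<\varepsilon\le1$ and $L:=\lfloor504\,n/(\varepsilon^2d)\rfloor$. There are $M\ge d/96$ vectors $w^1,\dots,w^M\in\ker X$ such that $\sigma_L(w^t)\le\varepsilon$ for every $t$, and*
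$$\tfrac14\|x\|_1\le\Big\|\sum_tx_tw^t\Big\|_1\le\|x\|_1\qquad\text{for all }x\in\mathbb R^M.$$

**Example 1.** The vectors $w^t$ cannot in general be concentrated on disjoint intervals. Let $n=2k$, and let $X$ have the rows $e_i^{\mathsf T}+(-1)^{k-i}e_{n+1-i}^{\mathsf T}$, $i\in(1:k)$. All maximal minors are $0$ or $1$. Every kernel vector satisfies $|z_i|=|z_{n+1-i}|$. Thus, any interval with more than half of its mass contains the index $k$.

### 3.3 Random Supports

Let $P_s(V)$ be the fraction of the $2^s\binom ns$ sign vectors with exactly $s$ nonzero entries that $V$ recovers. It is nonincreasing in $s$, and $P_n(V)=0$. Let $\tau(V)$ be the least $s$ with $P_s(V)<\frac12$.

**Theorem 3.** *Fix $\delta\in(0,1)$ with $1/(1-\delta)\notin\mathbb Z$, and put $h:=\lceil1/(1-\delta)\rceil$. Let $n$ be sufficiently large in terms of $\delta$, let $k=\lfloor\delta n\rfloor$, and let $k\le m<n$.*

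1. *Every $V\in\mathcal S(m,n,k)$ has $\tau(V)\le C_\delta\,n^{1-1/h}(1+r)^{1/h}$.*
2. *Some $m\times n$ matrix $V\in\mathrm{STP}_k$ has $\tau(V)\ge c_\delta\,n^{1-1/h}\,\Phi(r,n)^{1/h}$.*

*Moreover, for arbitrary $1\le k\le m<n$ with $n\ge10^6k$:*

3. *Every $V\in\mathcal S(m,n,k)$ has $\tau(V)\le C\sqrt{m\,\Phi(r,m)}$.*

Items 1 and 2 differ by a factor of at most $C_\delta(\log n)^{1/h}$. In their setting, recovery at linear sparsity requires linearly many rows outside the sign-consistent block, even on random supports.

For fixed $\delta\le10^{-6}$, items 2 and 3 match up to constants depending on $\delta$. The best typical threshold is then the geometric mean of $m$ and the best worst-case threshold.

## 4 Example – Fuel Optimal Control

Let $(A,b)$ be controllable, with $A\in\mathbb R^{m\times m}$ and horizon $N>m$. If $A$ is invertible, every input steers some initial state to the origin. Each unrecovered vector is then an input that the $\ell_1$-relaxation of the fuel-optimal problem in [1] fails to single out.

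**Corollary 2.** *Suppose that $k\ge1$ eigenvalues of $A$, counted with multiplicity, lie in $[0,\infty)$, and let $r=m-k$. Then $\mathcal C^N(A,b)\in\mathcal S(m,N,k)$. In particular, if $N\ge2k$, then*
$$\kappa\big(\mathcal C^N(A,b)\big)\le C\,\Phi(r,N).$$

Consider, for instance, a sampled diffusion with $k\ge2$ positive poles and one additional oscillatory pair, over the horizon $N=3k$. However the poles are placed, some input with $O(1)$ pulses is not recovered. By Theorem 3 with $\delta=\frac13$, most inputs with $C\sqrt k$ randomly placed and signed pulses are not recovered either, for large $k$.

More generally, for $N\ge2k$ and $s$ above an absolute constant, recovering all $s$-pulse inputs requires $r\ge c\,s\log(eN/r)$ poles off the nonnegative axis. Poles on that axis cannot replace them.

## 5 Conclusion

We have determined, up to absolute constants, the best worst-case performance of basis pursuit at every order $k<m$ of sign consistency. Failure is robust to arbitrary extra measurements because sign-consistent kernels contain many almost sparse vectors.

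Two gaps remain. The bounds for random supports differ by a logarithmic factor unless $k/n$ is small. Also, the matrices attaining our bounds are not constructed as controllability matrices, so Corollary 2 is proved only as an upper bound. No attempt was made to optimize constants.

## A Appendix

### A.1 Proof to Lemma 1

*Item 1.* We use the standard Gaussian smoothing. Let $G_\theta=(\theta^{(i-j)^2})$ with $i\in(1:n)$ and $j\in(1-k:n)$. Write $XG_\theta=[D_\theta\ \ X_\theta]$, where $D_\theta$ has $k$ columns. By the Cauchy–Binet formula, this matrix is in $\mathrm{SSC}_k$. Also, $X_\theta\to X$ as $\theta\to0$.

Let $v$ be the last column of $D_\theta$. The linear program $\min\{\|x\|_1:X_\theta x=v\}$ has a solution $x$ with at most $k$ nonzero entries. The vector $(-1,x)$ lies in the kernel of $[v\ \ X_\theta]\in\mathrm{SSC}_k$. By Proposition 3, $x$ therefore has exactly $k$ nonzero entries, with alternating signs. Its certificate, or the negative of it, is the required $f$.

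*Item 2.* There are finitely many sign vectors. Hence, for small $\theta$, the matrix $\begin{bmatrix}X_\theta\\B\end{bmatrix}$ recovers everything that $V$ recovers. By Proposition 3, $TX_\theta\in\mathrm{STP}_k$ for some invertible $T$.

Choose $P\in\mathbb R^{m\times k}$ in $\mathrm{STP}_k$, and $Q$ such that $[P\ \ Q]$ is invertible. By Cauchy–Binet, $PTX_\theta\in\mathrm{STP}_k$. For small $\varepsilon>0$, the matrix $PTX_\theta+\varepsilon QB$ is still in $\mathrm{STP}_k$, and its kernel is $\ker X_\theta\cap\ker B$. ∎

### A.2 Proof to Lemma 2

Both tails are positive at all nodes outside $I\cup J$. Suppose that $\mu^I_i/\mu^J_i>\mu^I_j/\mu^J_j$. Choose $\beta$ strictly between these ratios and different from $\mu^I_l/\mu^J_l$ for all nodes $l\notin I\cup J$.

By (4), the support of $w=z^I-\beta z^J$ consists of the nodes and the four endpoints, so it has $k+3$ elements. Let $\tilde w$ arise by multiplying the $l$-th nonzero entry of $w$ by $(-1)^l$. Since $w$ has at least $k$ sign changes, $\tilde w$ has at most two. The number of sign changes around the circle is even, so it is also at most two.

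Each window contributes two endpoints, so it does not affect the parity of positions outside itself. By (2) and the normalization of $z^I$ and $z^J$, it follows that:

- the nonzero entries of $\tilde w$ are positive in $I$ and negative in $J$;
- $\tilde w_l=\mu^I_l-\beta\mu^J_l$ at nodes $l\notin I\cup J$, so that $\tilde w_i>0>\tilde w_j$.

Thus, one chord joins two positive entries and the other joins two negative entries. As the chords cross, there are at least four sign changes around the circle, a contradiction. ∎

### A.3 Proof to Lemma 3

*Choice of the coefficients.* Fix $t$, and write $\mu=\mu^{I_t}$ and $\mu'=\mu^{J_t}$. Put
$$H_t:=\{i:\max(\mu_i,\mu'_i)>p\},\qquad\Lambda:=\mathcal N\setminus(I_t\cup J_t\cup H_t).$$
By (3), $|H_t|<1/p$. Choose $\alpha=\alpha_t$ and $\beta=\beta_t$ positive, with sum one, such that $\alpha\sum_\Lambda\mu_i=\beta\sum_\Lambda\mu'_i$. If $\Lambda$ is empty, take $\alpha=\beta=\frac12$. By (4),
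$$\sum_{i\in\Lambda}(\alpha\mu_i-\beta\mu'_i)_+=\sum_{j\in\Lambda}(\beta\mu'_j-\alpha\mu_j)_+=\eta_t/2.\tag{5}$$

*The coupling.* We sample from all tails at once by the well-known exponential-clock coupling (see [17]). Let $E_i$, $i\in\mathcal N$, be independent exponential variables with mean one. For a window $I$ with $\mu^I\ne0$, let $\pi(I)$ be the almost surely unique node maximizing $\mu^I_i/E_i$. Let
$$R:=\{i\in\mathcal N:E_i\le p\},\qquad\text{so that}\quad\mathbb E|R|\le pk.$$
Call $t$ *split* if $\pi(I_t)$ and $\pi(J_t)$ are defined, distinct, and both in $R$.

*A large $\eta_t$ makes a split likely.* Take $i,j\in\Lambda$ with $\alpha\mu_i>\beta\mu'_i$ and $\beta\mu'_j>\alpha\mu_j$. Consider the event
$$\beta\mu'_i<E_i<\alpha\mu_i,\qquad\alpha\mu_j<E_j<\beta\mu'_j,\qquad E_l>\max(\alpha\mu_l,\beta\mu'_l)\ \text{ for all other nodes }l.$$
On this event, $i$ is the only node with $\alpha\mu_i/E_i>1$, so $\pi(I_t)=i$. Likewise, $\pi(J_t)=j$. Both lie in $R$, because $i,j\notin H_t$.

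By (3), $\sum_l\max(\alpha\mu_l,\beta\mu'_l)\le\frac12$. The event therefore has probability at least
$$e^{-1/2}(\alpha\mu_i-\beta\mu'_i)(\beta\mu'_j-\alpha\mu_j).$$
The events for different pairs $(i,j)$ are disjoint. Summing and using (5) gives
$$\mathbb P(t\text{ is split})\ge e^{-1/2}\eta_t^2/4.\tag{6}$$

*There are at most $3|R|$ splits.* Let $K_t$ be the smallest interval containing $I_t\cup J_t$. These intervals are disjoint, so at most $|R|$ of them meet $R$. Let $\mathcal T$ be the set of split $t$ with $K_t\cap R=\emptyset$. For $t\in\mathcal T$, choose $x_t\in K_t$ and draw the chords from $x_t$ to $\pi(I_t)$ and to $\pi(J_t)$.

We claim that no two of these chords cross. A crossing would involve distinct $t,t'\in\mathcal T$, windows $I\subset K_t$ and $J\subset K_{t'}$, and distinct nodes $i=\pi(I)$ and $j=\pi(J)$. These nodes lie in $R$, hence outside $K_t\cup K_{t'}$. Moving $x_t$ into $I$ and $x_{t'}$ into $J$ therefore preserves the crossing. By the definition of $\pi$,
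$$\mu^I_i/E_i>\mu^I_j/E_j\qquad\text{and}\qquad\mu^J_j/E_j>\mu^J_i/E_i.$$
Multiplying gives $\mu^I_i\mu^J_j>\mu^I_j\mu^J_i$, contrary to Lemma 2.

Now join all $x_t$ to one new vertex outside the circle. This yields a simple planar bipartite graph with $|\mathcal T|+|R|+1$ vertices and $3|\mathcal T|$ edges. If $\mathcal T\ne\emptyset$, Euler's formula gives
$$3|\mathcal T|\le2(|\mathcal T|+|R|+1)-4.$$
Hence $|\mathcal T|\le2|R|$, and there are at most $3|R|$ splits.

Taking expectations and using (6), we obtain $\sum_t\eta_t^2\le12\sqrt e\,pk\le20\,pk$. ∎

### A.4 Proof to Theorem 2

The conclusions are closed conditions on at most $d$ vectors in the unit ball. By Lemma 1 and compactness, we may assume that $X$ is regular. If $d\le2$, then $L\ge n$ and one unit kernel vector suffices.

Otherwise, let $M_0:=\lfloor(d+1)/4\rfloor\ge d/6$. Pair the first $4M_0$ free indices consecutively into windows $I_1,J_1,\dots,I_{M_0},J_{M_0}$, and put $U_t:=I_t\cup J_t$. Apply Lemma 3 with $p=\varepsilon^2M_0/(80k)$.

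At most $M_0/4$ indices $t$ have $\eta_t>\varepsilon$, and at most $M_0/4$ have $|U_t|>4n/M_0$. Discard these. Each of the at least $M_0/2$ remaining indices satisfies
$$|U_t\cup H_t|\le\frac{4n}{M_0}+\frac{80k}{\varepsilon^2M_0}\le\frac{504\,n}{\varepsilon^2d},$$
and so $\sigma_L(w^t)\le\varepsilon$.

We have $\|w^t\|_1\le1$, and by (3) and (4) the mass of $w^t$ on $U_t$ is at least $\frac12$. We finish by a standard random selection (cf. [18]). Select each remaining $t$ independently with probability $\frac14$. Given that $t$ is selected, the expected mass of $w^t$ on the other selected sets $U_{t'}$ is at most $\frac18$. This mass is thus at most $\frac14$ with probability at least $\frac12$, and in that case we keep $t$.

Some outcome keeps at least $M_0/16\ge d/96$ indices. With all sums taken over these,
$$\Big\|\sum_tx_tw^t\Big\|_1\ge\sum_t|x_t|\Big(\|w^t_{U_t}\|_1-\sum_{t'\ne t}\|w^t_{U_{t'}}\|_1\Big)\ge\tfrac14\|x\|_1.$$
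The upper estimate is the triangle inequality. ∎

### A.5 Proof to Theorem 1

*Item 1.* Theorem 2 lets us run the packing argument of [4, 5] inside $\ker X$. Suppose that $\sigma_s(z)\ge\gamma\|z\|_1$ for all $z\in\ker V$, which forces $s<n$. Since $\Psi\ge1$, it suffices to show that $s\le C_\gamma\Psi$.

Let $|u|_V:=\min_{z\in\ker V}\|u-z\|_1$ and $\lambda:=\gamma/(1+\gamma)$. If $u$ is $s$-sparse and $z\in\ker V$, then $\|u-z\|_1\ge\gamma\|z\|_1$, and hence $\|u\|_1\le\|u-z\|_1/\lambda$. Approximating a general $u$ by its $s$ largest entries gives
$$|u|_V\ge\lambda\|u\|_1-2\sigma_s(u).$$

Apply Theorem 2 with $\varepsilon=\lambda/16$, write $Wx=\sum_tx_tw^t$, and let $q:=\lfloor s/(2L)\rfloor$. Then $2q\le n/L\le d/503<M$. For $2q$-sparse $x$, we have $\sigma_s(Wx)\le\varepsilon\|x\|_1$, and therefore
$$\tfrac\lambda8\|x\|_1\le|Wx|_V\le\|x\|_1.\tag{7}$$
Now $|\cdot|_V$ is a norm on $\ker X/\ker V$, a space of dimension at most $r$. Thus, (7) gives $2q\le r$.

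Suppose that $q\ge1$. By [5, Lemma 2.3], there are at least $(M/(4q))^{q/2}$ subsets of $(1:M)$ of size $q$ whose pairwise intersections have fewer than $q/2$ elements. Their indicator vectors, divided by $q$, have norm one and mutual distances greater than one. By (7) and the volume bound,
$$\Big(\frac{d}{384\,q}\Big)^{q/2}\le(1+16/\lambda)^r.$$
Since $q\le r$,
$$q\log(ed/r)\le q\log(ed/q)\le r\log(384e)+2r\log(1+16/\lambda).$$
Hence $q+1\le C_\gamma\Phi(r,d)$, which also holds if $q=0$. Finally, $s<2L(q+1)\le C_\gamma\Psi$. The bound on $\kappa$ follows as in Remark 1.

*Item 2.* Partition $(1:n)$ into $d$ intervals $G_1,\dots,G_d$, each of size at least $q:=\lfloor n/d\rfloor$. Let $X$ have the rows $e_j^{\mathsf T}+e_{j+1}^{\mathsf T}$ for which $j$ and $j+1$ lie in the same interval. These are $k$ independent rows of a nonnegative bidiagonal matrix, so $X\in\mathrm{SC}_k$. Its kernel consists of the vectors $z(y)$, $y\in\mathbb R^d$, where
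$$z(y)_j=(-1)^jy_g/|G_g|\quad(j\in G_g),\qquad\|z(y)\|_1=\|y\|_1.$$
For any subspace $Y\subset\mathbb R^d$ of codimension $r$, we can append $r$ rows so that the kernel becomes $z(Y)$. We use two choices of $Y$.

First, let $Y\subset\{y:\sum_gy_g=0\}$. Then $|y_g|\le\frac12\|y\|_1$, so any $q-1$ coordinates carry less than half of the mass of $z(y)\ne0$. Hence $\kappa\ge q$.

Second, take $Y$ from Proposition 2, and let $\ell$ be the largest integer strictly below $r/(4C_0\log(ed/r))$. If $|S|\le\ell q$, the weights $|S\cap G_g|/|G_g|$ lie in $[0,1]$ and sum to at most $\ell$. The mass of $z(y)\ne0$ on $S$ is thus at most the sum of the $\ell$ largest $|y_g|$, which is less than $\frac12\|y\|_1$. Hence $\kappa>\ell q$.

The better choice gives $\kappa\ge q\max(1,\ell)\ge c\Psi$. Lemma 1 turns this matrix into one in $\mathrm{STP}_k$. ∎

### A.6 Proof to Theorem 3

For the upper bounds, Lemma 1 lets us assume that $V=\begin{bmatrix}X\\B\end{bmatrix}$ with $X$ regular, since a small perturbation does not decrease $\tau$.

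Put $\rho:=\tau(V)/(2n)\le\frac12$. Let $\xi$ have independent entries that equal $1$ and $-1$ with probability $\rho/2$ each, and $0$ otherwise. By Markov's inequality, $\xi$ has fewer than $\tau(V)$ nonzero entries with probability at least $\frac12$. Given their number, $\xi$ is uniformly distributed. Hence
$$\mathbb P(V\text{ recovers }\xi)\ge\tfrac14.\tag{8}$$
We also use that a sum $D$ of independent indicators satisfies $\mathbb P(D\le\frac12\mathbb ED)\le4/\mathbb ED$, by Chebyshev's inequality.

*Item 1.* Consecutive free indices bound $d\ge(1-\delta)n$ windows, and at most $n/h$ of these have more than $h$ elements. Since $1-\delta>1/h$, there is a family of at least $c_\delta n$ disjoint such windows with at most $h$ elements each.

Call a window $I$ of this family *hit* if $\xi_I=\epsilon_I\operatorname{sign}(z^I_I)$ for some $\epsilon_I\in\{\pm1\}$. As $z^I$ has no zero in $I$, hits occur independently, each with probability at least $(\rho/2)^h$. Given the set of hit windows, the signs $\epsilon_I$ are independent and uniform. Let $D$ be the number of hits.

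By (3), $F_\xi(\epsilon_Iz^I)\le0$ for each hit window. Since $F_\xi$ is convex, the same holds for every convex combination of these vectors. Such a combination is nonzero, as one sees at the window endpoints. If $\xi$ is recovered, Proposition 1 therefore shows that $0$ is not in the convex hull of the vectors $\epsilon_IBz^I\in\mathbb R^r$. They then lie in an open half-space through the origin.

We now argue as in Wendel's theorem [19]. Any $D\ge1$ linear functionals on $\mathbb R^r$ realize at most $2\sum_{i<r}\binom{D-1}{i}$ strict sign patterns. The conditional probability of recovery is thus at most $\mathbb P(\mathrm{Bin}(D-1,\frac12)<r)$, which is at most $\frac1{16}$ if $D\ge4r+65$.

If $\mathbb ED\ge8r+130$, recovery would have probability at most $\frac18$, contrary to (8). Hence $c_\delta n(\rho/2)^h\le8r+130$, which is the claim.

*Item 2.* Put $q:=h-1$, so that $q(1-\delta)<1$. We first construct a block whose kernel has a given dimension $\ell\ge1$. Let $Y\subset\mathbb R^{\ell+2}$ be the space of linear relations among the unit vectors
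$$\Big(\cos\frac{\pi g}{\ell+2},\ \sin\frac{\pi g}{\ell+2}\Big),\qquad g\in(1:\ell+2).$$
Then $Y^\perp$ is sign consistent. The strict triangle inequality gives $\|y\|_\infty<\frac12\|y\|_1$ on $Y\setminus\{0\}$.

Let $Z_\ell\subset\mathbb R^{q(\ell+2)}$ consist of the vectors with $z_j=(-1)^{j+g}y_g$, where $g=\lceil j/q\rceil$ and $y\in Y$. The space $\mathrm{alt}(Z_\ell)$ arises from $\mathrm{alt}(Y)$ by repeating each coordinate $q$ times, which preserves sign consistency. By Proposition 3, $Z_\ell^\perp$ is sign consistent. Any $q$ coordinates carry less than half of the mass of a nonzero vector in $Z_\ell$.

Fix $\ell_0$ with $q(1-\delta)(1+2/\ell_0)<1$. For large $n$, write $d$ as a sum of integers $\ell\in[\ell_0,2\ell_0)$. Let $X$ be block diagonal, with a basis matrix of $Z_\ell^\perp$ for each summand. These blocks use at most $qd(1+2/\ell_0)\le n$ columns. Complete $X$ by an identity matrix on the other columns, where all kernel vectors then vanish. The matrix $X$ has $k$ independent rows. It is in $\mathrm{SC}_k$, because its nonzero maximal minors are products of those of the blocks.

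The block sizes are bounded in terms of $\delta$. By compactness, there is $\gamma=\gamma(\delta)>0$ such that any $q$ coordinates of a block carry at most a fraction $\frac12-\gamma$ of a kernel vector's mass on that block.

If $r\ge1$, append $r$ rows whose kernel in $\mathbb R^n$ is as in Proposition 2. Call the resulting matrix $V$. For a support $S$, let $D$ be the number of blocks containing at least $h$ points of $S$, and let $U$ be their union. For $z\in\ker V\setminus\{0\}$,
$$\|z_S\|_1\le(\tfrac12-\gamma)\|z\|_1+\|z_U\|_1.$$
If $D<c_\delta\Phi(r,n)$ with $c_\delta$ small enough, then either $U=\emptyset$ or Proposition 2 gives $\|z_U\|_1<\gamma\|z\|_1$. In both cases, every vector supported on $S$ is recovered.

For a uniform support of size $s$, we have $\mathbb ED\le C_\delta n(s/n)^h$. By Markov's inequality, $P_s(V)\ge\frac12$ whenever $s\le c_\delta n^{1-1/h}\Phi(r,n)^{1/h}$. Lemma 1 provides a matrix in $\mathrm{STP}_k$.

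*Item 3, first step: kernel vectors on pairs.* We construct $M\ge n/20$ vectors $y^t\in\ker X$ and $2M$ distinct indices $i_t,j_t$ such that
$$y^t_{i_t}=1,\qquad0<|y^t_{j_t}|\le1,\qquad\sum_{l\ne i_t,j_t}|y^t_l|\le\tfrac{19}{20}.\tag{9}$$

On some set of at least $(d+1)/4$ free indices, $f$ varies by at most $\frac12$. Divide this set into consecutive quadruples, each defining windows $I_t,J_t$. Discard the at most $k$ quadruples whose span contains a node. Apply Lemma 3 with $p=1$, so that $H_t=\emptyset$, and discard the at most $1280k$ quadruples with $\eta_t>\frac18$. At least $d/16-1-1281k\ge n/20$ quadruples remain.

For a remaining window $I$, the two endpoint entries of $z^I$ have opposite signs. Name the endpoints $i,j$ so that $\theta_I:=|z^I_j/z^I_i|\le1$, and call $i$ *dominant*. By (3), the mass of $z^I/z^I_i$ outside $\{i,j\}$ equals
$$|f_i-\theta_If_j|\le(1-\theta_I)+\theta_I|f_i-f_j|\le1-\theta_I/2.$$
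If $\theta_I\ge\frac1{10}$ for $I=I_t$ or $I=J_t$, this vector satisfies (9).

Otherwise, let $i_t,j_t$ be the dominant endpoints of the two windows, ordered so that $a:=|w^t_{i_t}|\ge|w^t_{j_t}|$. The other two endpoints carry mass at most $a/5$. By (3) and (4), $2a+a/5\ge\frac12$, so $a\ge\frac5{22}$. The mass of $w^t/w^t_{i_t}$ outside $\{i_t,j_t\}$ is then at most $\frac15+\frac1{8a}\le\frac34$, and (9) holds again.

*Second step: counting certificates.* Call $t$ a *double* if $\xi_{i_t}=1$ and $\xi_{j_t}=\operatorname{sign}y^t_{j_t}$. Call it a *single* if $\xi_{i_t}=-1$. These exclusive events have probabilities $\rho^2/4$ and $\rho/2$, independently over $t$. By (9), a certificate $g$ of $\xi$ satisfies
$$g^{\mathsf T}y^t\ge|y^t_{j_t}|+\tfrac1{20}\ \text{ for doubles},\qquad g^{\mathsf T}y^t\le|y^t_{j_t}|-\tfrac1{20}\ \text{ for singles}.$$

Let $g$ range over the row space of $V$ with $\|g\|_\infty\le1$. The vectors $(g^{\mathsf T}y^t)_t$ lie in $[-3,3]^M$. They also lie in a subspace of dimension at most $r$, because $y^t\in\ker X$. By the volume bound, they have a $\frac1{25}$-net in the maximum norm with at most $151^r$ points.

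For a net point $\omega$, put $\mathcal A_\omega:=\{t:\omega_t>|y^t_{j_t}|\}$. If $\xi$ is recovered, one of these fixed sets contains all doubles and no single. For a fixed set $\mathcal A$, let $D_{\mathcal A}$ be the number of doubles in it. Then
$$\mathbb E\big[(2/\rho)^{D_{\mathcal A}}\,\mathbf 1\{\text{no single in }\mathcal A\}\big]=(1-\rho^2/4)^{|\mathcal A|}\le1.$$
Let $\bar D:=M\rho^2/4$ be the expected total number of doubles. By (8), Markov's inequality and a union bound,
$$\tfrac14\le4/\bar D+151^r(\rho/2)^{\bar D/2}.$$

Suppose that $\bar D\ge32$. Then $\bar D\log(2/\rho)\le2(r\log151+\log8)$. Since $2/\rho\ge4$ and $(2/\rho)^2\ge n/(20\bar D)$, we have $(2/\rho)^5\ge en/\bar D$. Therefore,
$$\bar D\le\bar D\log(en/\bar D)\le51r+21.$$
This forces $r\ge1$ and $\bar D\le72r$. Hence $\log(en/r)\le C\log(en/\bar D)$, and so $\bar D\le Cr/\log(en/r)$.

In all cases, $\bar D\le C\Phi(r,n)$. As $\bar D\ge\tau(V)^2/(320n)$, we have proved
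$$\tau(V)\le C\sqrt{n\,\Phi(r,n)}.\tag{10}$$

*Third step: removing the dependence on $n$.* If $n\le n':=10^6m$, the claim follows from (10), because $\Phi$ is nonincreasing in its second argument.

Otherwise, let $V_U$ be the submatrix on a set $U$ of $n'$ columns. It lies in $\mathcal S(m,n',k)$, since $X\in\mathrm{SSC}_k$. By (10),
$$s:=\max_U\tau(V_U)\le C\sqrt{m\,\Phi(r,m)}.$$
A uniform support of size $s$ can be drawn by choosing $U$ uniformly and then choosing the support inside $U$. Recovery by $V$ implies recovery by $V_U$. Hence $P_s(V)\le\mathbb E\,P_s(V_U)<\frac12$, i.e., $\tau(V)\le s$. ∎

### A.7 Proof to Corollary 2

By controllability, the row space of $\mathcal C^N(A,b)$ consists of all sequences of length $N$ that satisfy the recurrence given by the characteristic polynomial of $A$. It therefore contains the $k$-dimensional solution space of the factor belonging to the $k$ nonnegative eigenvalues.

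Let $X$ be the basis matrix of this space whose first $k$ columns form the identity. It depends continuously on these eigenvalues. If they are distinct and positive, $X$ is an invertible matrix times a strictly totally positive Vandermonde matrix [14]. Its maximal minors then share a strict sign, and the first one equals $1$. By continuity, $X\in\mathrm{SC}_k$ in general. The bound follows from Theorem 1 and (1). ∎
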